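# Polynomial-Time Learning Guarantee for Quantum AdaBoost on Depolarized Lattice Circuits with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for boosting variational quantum classifiers assume that a weak classifier can be trained in every round. We construct such a weak learner for every circuit with a single-qubit readout on a lattice of fixed dimension, provided that the gates are local and unital and that all qubits depolarize at a fixed rate $p>0$ per layer. Uniformly over parameters and input states, the output is $\varepsilon$-close to a weighted vote of copies of the same circuit with only $O(\log(1/\varepsilon))$ nonzero angles. Consequently, if some parameter setting separates the data with margin $\gamma$, AdaBoost learns them with a number of examples, shots and classical operations polynomial in $1/\gamma$. These costs are independent of the number of qubits, the depth and the number of parameters, although the degree of the polynomial grows as $p\to0$. In two or more dimensions, fitting a single circuit under the same promise takes superpolynomial time, assuming the randomized exponential time hypothesis. Finally, boosting at any depolarizing rate below one matches lattice circuits at any fixed positive rate, at polynomial cost.

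## I. Introduction

A learning algorithm predicts accurately when it fits its training data and the fit carries over to unseen data. A complete guarantee must establish both properties and bound the cost of training.

For parameterized quantum circuits (PQCs), the second property is fairly well understood. A circuit with $K$ trainable gates has generalization error $O(\sqrt{K\log K/n})$ on $n$ examples [1]. Training is the obstacle. Gradients can vanish [2], poor local minima can dominate the landscape [3], and global optimization is NP-hard [4].

Ensemble methods, and AdaBoost [5] in particular, have been proposed as a remedy. Li *et al.* [6] observed that ensembles of shallow classifiers mitigate noise. Wang, Wang, Qi and Dong [7] found numerically that boosting beats longer training of one circuit, and that a noisy ensemble can beat a noiseless circuit. They stated a risk bound in terms of $K$ and the errors achieved in each round, and asked for a sharper one when $n/K$ is small. (We do not use that bound. Its proof applies the contraction lemma to the zero-one loss, which is not Lipschitz.) Lukianenko *et al.* [8] recently compared the costs of boosting and probabilistic error cancellation. The guarantees in [7, 8] assume that the weak classifiers have been trained successfully, so they leave the main obstacle in place.

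Noise is known to simplify circuits. Low-degree approximations hold on average over the parameters [9] or the inputs [10]. These do not suffice here, since trained parameters need not be typical and AdaBoost reweights the inputs. On a lattice, noise confines a local measurement to a light cone of logarithmic depth [11, 12], which permits exhaustive training in quasi-polynomial time. Nelson, Rajakumar and Gullans [12] proved that Pauli components spread over many blocks are exponentially small, and Nelson *et al.* [13] obtained a polynomial-time sampler beyond a constant depth. These two works concern a given circuit and do not address the search over its parameters.

In this paper we prove the following for depolarized circuits with local unital gates on a lattice of fixed dimension.

1. For any fixed $a>0$, searching an explicit list of $\mathrm{poly}(1/\gamma)$ parameter vectors gives edge $\Omega(\gamma^{1+a})$ whenever some parameter vector has edge $\gamma$ (Theorem 1).
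2. AdaBoost with this weak learner learns data of margin $\gamma$ in polynomial time, with a risk bound independent of $K$ (Theorem 2).
3. In dimension at least two, no polynomial-time algorithm achieves the same with a single circuit, assuming the randomized exponential time hypothesis (Theorem 3).
4. At polynomial cost, the learner's device may be much noisier than the circuits it competes with (Theorem 4).

The first, second and fourth results need only a finite-size condition saying that the circuit cannot store a bit. The main step iterates the block decomposition of [12] through time. We then turn it into an interpolation formula for the whole parameter landscape, using inclusion–exclusion as in linked-cluster expansions [14] and the angle interpolation of [15].

The paper is organized as follows. Section II introduces the classifier and the algorithm. Section III states the learning guarantee, and Section IV presents two advantages of boosting. Section V concludes. The proofs are in the Appendices.

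## II. Quantum Classifier and Quantum AdaBoost

### A. Quantum Classifier

The qubits occupy a finite set $\Lambda\subset\mathbb Z^d$ containing the origin. A *layer* partitions $\Lambda$ into sets of $\ell_\infty$-diameter at most $r$ and applies a channel, called a *gate*, to each set. Noise is part of the gate, and an idle qubit counts as a one-qubit gate.

Each gate is a composition of fixed channels and at most $b$ trainable Pauli rotations $e^{-i\theta_kP_k/2}$. Each of the $K$ angles occurs once. The *layout* specifies the supports of the gates and the positions of the angles. We regard $d,r,b$ as constants. The number of qubits, the depth and $K$ are arbitrary.

Let $\mathcal E_\theta$ be the channel of the whole circuit, and let $Z_0$ be the Pauli $Z$ operator at the origin. For an input state $\rho(x)$, which may be entangled, define
$$
O(\theta)=\mathcal E_\theta^\dagger(Z_0),\qquad f_\theta(x)=\mathrm{Tr}[O(\theta)\rho(x)].
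$$
One *shot* consumes a copy of $\rho(x)$ and returns $\pm1$ with mean $f_\theta(x)$. As in [7], each data state can be prepared repeatedly.

Examples $(x,y)$, with $y=\pm1$, are drawn independently from an unknown distribution $\mathcal D$. The prediction error $R(h)$ of a classifier $h$ is its probability of error on a fresh example, including shot noise. A family of circuits *separates $\mathcal D$ with margin $\gamma$* if some finite collection of its outputs $f_j$ satisfies
$$
y\sum_j w_jf_j(x)\ge\gamma\ \text{ almost surely},\qquad \sum_j|w_j|\le1. \tag{1}
$$
This includes the case of one circuit with $yf_\theta(x)\ge\gamma$. The vote in (1) combines expectation values, not their signs.

### B. Forgetful Circuits

Fix an integer $\tau\ge1$ and put $\ell=r\tau$. Divide the lattice into *blocks*
$$
B_v=\Lambda\cap\big(\ell v+\{0,\dots,\ell-1\}^d\big),\qquad v\in\mathbb Z^d.
$$
For $A\subset\mathbb Z^d$, let $B_A=\bigcup_{v\in A}B_v$, and let $A^+$ be the set of points within $\ell_\infty$-distance one of $A$. Write $v^+=\{v\}^+$. Let $\mathcal P_v$ replace $B_v$ by the maximally mixed state, and put $\mathcal Q_v=\mathrm{id}-\mathcal P_v$.

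For any $\tau$ consecutive layers, let $\mathcal G_v$ be the subcircuit formed by the backward light cone of their outputs in $B_{v^+}$. All output qubits of this subcircuit are retained.

**Definition 1.** A circuit is *$(\tau,\mu)$-forgetful* if $\|\mathcal G_v\mathcal Q_v\|_\diamond\le\mu$ for all $\theta$, all $v$ and all choices of $\tau$ consecutive layers.

Thus a bit written into a block cannot be read back from $\mathcal G_v$, even with an ideal measurement and a noiseless reference system.

**Lemma 1.** *A circuit is $(\tau,\mu)$-forgetful, for every $\tau$, in each of the following cases.*

*(i) Every gate is a unital channel followed, on each of its qubits, by the depolarizing channel $\rho\mapsto(1-p)\rho+pI/2$. Here $\mu=4(5r\tau)^{d/2}(1-p)^{\tau/2}$.*

*(ii) Every gate is an arbitrary channel on at most $u$ qubits followed, on each of them, by a channel $\mathcal N$ within diamond distance $\zeta$ of a channel with constant output. Here $\mu=2(r\tau)^d(u\zeta)^\tau$.*

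In case (i), any prescribed $\mu>0$ is reached with $\tau=O(p^{-1}\log(2/p))$, for every $p>0$. Local coherent errors and additional dephasing are allowed. Case (ii) covers sufficiently strong amplitude damping, even with resets.

### C. Quantum AdaBoost

We use confidence-rated AdaBoost [16] with a constant step. The *edge* of $f$ under weights $D$ on the training set is $\sum_iD(i)y_if(x_i)$.

> **Algorithm 1: Quantum AdaBoost over a list**
>
> **Input:** $n$ examples, circuits with outputs $f_1,\dots,f_J$, a target edge $g\in(0,1]$, a number of rounds $T$, and $\delta\in(0,1)$.
>
> 1. Estimate each $f_j(x_i)$ by the mean $\hat f_j(x_i)$ of $m=\lceil128g^{-2}\ln(4nJ/\delta)\rceil$ shots. Set $D_1(i)=1/n$.
> 2. For $t=1,\dots,T$, choose $j_t$ and $s_t=\pm1$ to maximize the edge of $s_t\hat f_{j_t}$ under $D_t$. Set $D_{t+1}(i)\propto D_t(i)\exp[-\tfrac g4y_is_t\hat f_{j_t}(x_i)]$.
>
> **Output:** The following predictor $h$. Repeat $k=\lceil128g^{-2}\ln(3n)\rceil$ times: draw $t$ uniformly, take one shot of circuit $j_t$, and multiply it by $s_t$. Return the sign of the sum.

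Training takes $nJm$ shots and $O(nJ(m+T))$ arithmetic operations. It remains to find a short list that always contains a weak classifier.

## III. Learning Guarantee for Quantum AdaBoost

### A. Weak Learner

The following theorem, proved in Appendix B, provides the list.

**Theorem 1.** *For every $d$ and $a\in(0,1]$ there is $\mu_{a,d}>0$ with the following property. Given a layout, $\tau$ and $\varepsilon\in(0,1)$, there are a list $\Theta_\varepsilon$ of parameter vectors and real coefficients $c_\varphi(\theta)$ such that every $(\tau,\mu_{a,d})$-forgetful circuit with this layout satisfies, for all $\theta$,*
$$
\Big\|O(\theta)-\sum_{\varphi\in\Theta_\varepsilon}c_\varphi(\theta)\,O(\varphi)\Big\|\le\varepsilon,
\qquad \sum_{\varphi\in\Theta_\varepsilon}|c_\varphi(\theta)|\le C_d\,\varepsilon^{-a}. \tag{2}
$$
*The list has at most $(2/\varepsilon)^c$ members, each with at most $c\ln(2/\varepsilon)$ nonzero angles. It can be generated in time $(2/\varepsilon)^c$ from local queries to the layout. The constant $C_d\ge1$ depends only on $d$, and $c$ depends only on $a,d,r,b,\tau$.*

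The error in (2) is in operator norm, so the formula holds on every input and under every reweighting. If some $f_\theta$ has edge at least $\gamma$, then some $\pm f_\varphi$ with $\varphi\in\Theta_{\gamma/2}$ has edge at least
$$
g=(\gamma/2)^{1+a}/C_d. \tag{3}
$$

The list and the coefficients do not depend on the fixed channels. The learner therefore needs no description of the noise beyond a valid $\tau$. The fixed channels may also depend on $x$, as in re-uploading models, provided the circuit is forgetful for each $x$.

Any starting point can be absorbed into the fixed channels. Hence, from every point of the landscape, including a poor local minimum, changing $O(\log(2/\gamma))$ angles reaches the edge (3) up to sign.

### B. Learning Guarantee

**Theorem 2.** *Suppose that the parameter settings of a $(\tau,\mu_{a,d})$-forgetful circuit separate $\mathcal D$ with margin $\gamma\in(0,1]$. Run Algorithm 1 on $\Theta_{\gamma/2}$, with $g$ given by (3) and any $T\ge32g^{-2}\ln(3n)$. With probability at least $1-\delta$,*
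$$
R(h)\le C\,\frac{\gamma^{-2-2a}\ln(2/\gamma)\ln(3n)+\ln(2/\delta)}{n}. \tag{4}
$$
*For the smallest such $T$, training takes $\mathrm{poly}(1/\gamma,n,\ln(1/\delta))$ shots and arithmetic operations. A prediction takes $O(\gamma^{-2-2a}\ln(3n))$ shots. All constants depend only on $a,d,r,b,\tau$.*

The bound contains neither $K$ nor $T$, so it remains informative when $n/K$ is small. It also involves no assumption about the success of an optimizer. A circuit with margin $\gamma$ itself needs on the order of $\gamma^{-2}$ shots per prediction, and the ensemble comes arbitrarily close to this exponent.

### C. Necessity of the Conditions

For depolarizing noise, the proof gives $c=\tilde O(p^{-d-1})$. Some growth as $p\to0$ is unavoidable. Take one qubit and $t$ layers, each consisting of a $Y$ rotation by $\theta_j-\theta_j^*$, complete dephasing and depolarization. On input $|0\rangle$,
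$$
f_\theta=\gamma\prod_{j=1}^t\cos(\theta_j-\theta_j^*),\qquad\gamma=(1-p)^t.
$$
If every $\theta_j^*=\pi/2$, a nonzero output requires $t=\Theta(\log(1/\gamma))$ nonzero angles. If $\theta^*$ is uniformly random, then $\mathbb E f_\varphi^2=\gamma^22^{-t}$ for each fixed $\varphi$. A list achieving (3) for every $\theta^*$ must therefore have at least $2^t(g/\gamma)^2$ members. For small $p$, this is a polynomial in $1/\gamma$ of degree $\Omega(1/p)$.

Forgetfulness cannot be dropped either. Pure phase damping leaves computational basis states intact. On these states, a $ZX$ rotation and an $X$ rotation in the same gate implement either the identity or a CNOT, according to their angles. A chain of such gates and swaps computes any parity of $K/2$ bits with margin one. Learning this class requires $\Omega(K)$ examples.

## IV. Advantages of Quantum AdaBoost

### A. Advantage over Training a Single Circuit

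Even when one circuit separates the data, Theorem 2 returns an ensemble. The next theorem shows that this matters. The randomized exponential time hypothesis (ETH) states that, for some $s>0$, no randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{s\nu})$.

**Theorem 3.** *Fix $d\ge2$ and a rational $p\in(0,1)$, and assume the randomized ETH. Suppose we are given a circuit with nearest-neighbor unital gates and depolarizing rate $p$, together with $O(\log^d(1/\gamma))$ labeled product states that a single $f_\theta$ separates with margin $\gamma$. No randomized classical algorithm can always find parameters that classify all these states correctly in time*
$$
\exp\!\big(o(\log^d(1/\gamma))\big).
$$
*This holds even if the algorithm may run the circuit on the given states.*

Algorithm 1 fits the same data in time $\mathrm{poly}(1/\gamma)$. This gives a worst-case counterpart to the observation in [7] that boosting outperforms longer training. It is a separation between proper and improper learning in the sense of [17].

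### B. Advantage in Error Mitigation

The learner can also compete with circuits of unknown layout that run on a better device.

**Theorem 4.** *Fix $d,r,\tau$ and $q\in[0,1)$. There is a constant $c$ such that, for each $\varepsilon\in(0,1)$, one can generate in time $(2/\varepsilon)^c$ a list of Clifford circuits of range $r$ with the following properties.*

*(i) Each circuit has at most $c\ln(2/\varepsilon)$ nontrivial gates.*

*(ii) Let $O_j^{(q)}$ be their observables when they run with depolarizing rate $q$. The observable $O$ of every $(\tau,\mu_{1,d})$-forgetful circuit on $\Lambda$ satisfies*
$$
\Big\|O-c_0I-\sum_jc_jO_j^{(q)}\Big\|\le\varepsilon
\quad\text{for some coefficients with}\quad |c_0|+\sum_j|c_j|\le(2/\varepsilon)^c .
$$

*If such forgetful circuits separate $\mathcal D$ with margin $\gamma$, then Algorithm 1 on the rate-$q$ device achieves*
$$
R(h)\le\frac{\mathrm{poly}(2/\gamma)\ln(3n)+\ln(2/\delta)}{n}
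$$
*with probability at least $1-\delta$, at cost $\mathrm{poly}(1/\gamma,n,\ln(1/\delta))$.*

By Lemma 1, all depolarizing rates in $(0,1)$ are therefore polynomially equivalent under boosting. For comparison, gate-by-gate error cancellation [18] has a cost exponential in the number of relevant gates. Even after light-cone truncation, that number is of order $\log^{d+1}(1/\varepsilon)$. The equivalence does not extend to noiseless circuits (Appendix D), in agreement with lower bounds on error mitigation [19].

Theorem 4 also limits quantum advantage. Each circuit in its list measures one Pauli string, which can instead be measured qubit by qubit, or evaluated classically on a known product state. For the task (1), forgetful classifiers thus have at most a polynomial advantage in $1/\gamma$ over these methods.

## V. Conclusion

For forgetful lattice circuits, a weak learner can be constructed explicitly, and boosting it learns all data separated with a margin. The cost is polynomial and independent of the circuit size. Under the randomized ETH, training a single circuit cannot achieve this in dimension at least two.

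The results are asymptotic, and the constants are impractically large at realistic noise rates. They require bounded-range gates and noise on idle qubits, so they apply to quantum convolutional networks only after routing onto a lattice. The optimal degree in Theorem 1 remains open between $\Omega(1/p)$ and $\tilde O(p^{-d-1})$.

## Appendices

Appendix A collects the technical lemmas. Appendices B–D prove the theorems, and Appendix E proves Lemma 1. Throughout, $z=3^d$. We use standard properties of the diamond norm and of quantum entropy from [20].

## Appendix A: Technical Lemmas

For a set $A$ of blocks, put
$$
\Pi_A=\prod_{v\in A}\mathcal Q_v\prod_{v\notin A}\mathcal P_v .
$$
These self-adjoint maps sum to the identity. The map $\Pi_A$ keeps exactly those Pauli strings whose nontrivial blocks form the set $A$. The first lemma is a channel version of Lemma 4.4 in [12].

**Lemma 2.** *Let $\mathcal E$ consist of $\tau$ consecutive layers of a $(\tau,\mu)$-forgetful circuit, with $\mu\le1$. Then $\|\mathcal E\,\Pi_A\|_\diamond\le\eta^{|A|}$, where $\eta=2\mu^{1/5^d}$.*

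*Proof.* Some residue class modulo $5\mathbb Z^d$ contains a subset $A'\subseteq A$ with $|A'|\ge|A|/5^d$. The subcircuit $\mathcal G_v$ acts within two blocks of $v$, so the $\mathcal G_v$ with $v\in A'$ act on disjoint qubits. Each contains all predecessors of its gates. Hence $\mathcal E=\mathcal E'\circ\bigotimes_{v\in A'}\mathcal G_v$ for some channel $\mathcal E'$, and
$$
\mathcal E\,\Pi_A=\mathcal E'\circ\bigotimes_{v\in A'}(\mathcal G_v\mathcal Q_v)\circ\prod_{v\in A\setminus A'}\mathcal Q_v\prod_{v\notin A}\mathcal P_v .
$$
Since $\|\mathcal Q_v\|_\diamond\le2$, the norm is at most $\mu^{|A'|}2^{|A|}$. ∎

We now cut the circuit into *slabs*, counted backward from the readout. Slab $0$ has fewer than $\tau$ layers, and slabs $1,\dots,M$ have exactly $\tau$ layers each. Let $\mathcal H_j$ be the adjoint of slab $j$.

A *history* is a sequence $\mathbf A=(A_{-1},A_0,\dots,A_M)$ with $A_{-1}=\{0\}$ and $A_j\subseteq A_{j-1}^+$. Its size is $|\mathbf A|=\sum_{j\ge-1}|A_j|$. Define
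$$
O_{\mathbf A}(\theta)=\Pi_{A_M}\mathcal H_M\cdots\Pi_{A_0}\mathcal H_0(Z_0).
$$

Assign each gate of slab $j$ to the *cell* $(j,v)$, where $B_v$ contains its lexicographically first qubit. A cell contains at most $\kappa=b\tau\ell^d$ angles. Put
$$
U(\mathbf A)=\{(j,v):0\le j\le M,\ v\in A_{j-1}^+\},\qquad |U(\mathbf A)|\le z|\mathbf A| .
$$

**Lemma 3.** *For a $(\tau,\mu)$-forgetful circuit, suppose that $\xi:=2^z\eta\le1/2$, and put $C_0=(2/\eta)^{z+1}$. Then:*

*(i) $O(\theta)=\sum_{\mathbf A}O_{\mathbf A}(\theta)$, and $O_{\mathbf A}$ depends only on the angles in $U(\mathbf A)$.*

*(ii) There are at most $2^{zs}$ histories of size $s$.*

*(iii) The truncation $O_W=\sum_{|\mathbf A|\le W}O_{\mathbf A}$ satisfies $\|O(\theta)-O_W(\theta)\|\le C_0\xi^W$ for all $\theta$.*

*Proof.* (i) Insert $\sum_A\Pi_A$ after each $\mathcal H_j$. The operator entering $\mathcal H_j$ is supported on $B_{A_{j-1}}$. Adjoints of channels fix the identity, so only gates in the backward light cone of this set matter. These gates are supported in $B_{A_{j-1}^+}$. It follows that terms with $A_j\not\subseteq A_{j-1}^+$ vanish, and that only angles in $U(\mathbf A)$ enter $O_{\mathbf A}$.

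(ii) For $j=-1,0,\dots,M$ and each $v\in A_j$ in lexicographic order, record $A_{j+1}\cap v^+$ using $z$ bits, with $A_{M+1}=\emptyset$. These $zs$ bits determine the history.

(iii) Apply the dual form of Lemma 2 to slabs $1,\dots,M$. Since $|A_0|\le z$,
$$
\|O_{\mathbf A}\|\le2^{|A_0|}\eta^{|\mathbf A|-1-|A_0|}\le C_0\eta^{|\mathbf A|}.
$$
By (ii), the omitted terms have total norm at most $C_0\sum_{s>W}\xi^s\le C_0\xi^W$. ∎

The next lemma is a variant of the angle interpolation in [15].

**Lemma 4.** *Let $L\ge4$ be even. For every angle $\vartheta$ there are reals $\lambda_0,\dots,\lambda_{L-1}$ with $\sum_j|\lambda_j|\le\sec(\pi/L)$ such that*
$$
F(\vartheta)=\sum_j\lambda_jF(2\pi j/L)
$$
*for every function $F$ that is affine in $(\cos\vartheta,\sin\vartheta)$.*

*Proof.* Write $e^{i\vartheta}=t\omega$, where $\omega$ lies on a chord joining consecutive $L$th roots of unity and $1\le t\le\sec(\pi/L)$. Both $\omega$ and $-\omega$ are convex combinations of roots of unity. The identity
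$$
e^{i\vartheta}=\tfrac{1+t}2\,\omega+\tfrac{1-t}2\,(-\omega)
$$
has coefficients that sum to one, and their absolute values sum to $t$. ∎

The last lemma adapts the margin analysis of [21] to finitely many shots.

**Lemma 5.** *Suppose that $f_1,\dots,f_J$ separate $\mathcal D$ with margin $g$, and that $T\ge32g^{-2}\ln(3n)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
R(h)\le\frac{k\ln(2J)+\ln(2/\delta)+2}{n}.
$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta/2$ all estimates in step 1 are accurate to $g/8$. Assume this event.

Averaging (1) under $D_t$ shows that some $\pm f_j$ has edge at least $g$. The selected estimate therefore has edge at least $7g/8$. Put $\alpha=g/4$, and let $N_t$ be the normalization in step 2. Hoeffding's lemma gives
$$
\ln N_t\le-7\alpha g/8+\alpha^2/2=-3\alpha g/4.
$$
Let $F=T^{-1}\sum_ts_tf_{j_t}$, and define $\hat F$ in the same way from the estimates. Since
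$$
1\ge D_{T+1}(i)=\frac{e^{-\alpha Ty_i\hat F(x_i)}}{n\prod_tN_t},
$$
we obtain $y_i\hat F(x_i)\ge3g/4-\ln n/(\alpha T)\ge5g/8$. Hence $y_iF(x_i)\ge g/2$ for all $i$.

Let $\tilde F$ be the average of $k$ independently drawn terms of $F$. At any fixed point, a deviation of at least $g/8$ from $F$ in a given direction has probability at most $e^{-kg^2/128}\le1/(3n)$. By a union bound and Markov's inequality, some realization satisfies both
$$
y_i\tilde F(x_i)\ge3g/8\ \text{ for all }i,\qquad \Pr_{\mathcal D}[\,y(\tilde F-F)\ge g/8\,]\le1/n .
$$

There are at most $(2J)^k$ possible functions $\tilde F$. By another union bound, with probability at least $1-\delta/2$ every one that satisfies the first condition obeys
$$
\Pr_{\mathcal D}[\,y\tilde F<3g/8\,]\le\beta:=\frac{k\ln(2J)+\ln(2/\delta)}n .
$$
Thus $\Pr_{\mathcal D}[yF\le g/4]\le\beta+1/n$. When $yF(x)>g/4$, the prediction fails with probability at most $e^{-kg^2/32}\le1/n$. ∎

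## Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Set
$$
\eta=2^{-5z-4z/a},\qquad \mu_{a,d}=(\eta/2)^{5^d},\qquad W=\Big\lceil\frac a{4z}\log_2\frac{3C_0}{\varepsilon}\Big\rceil .
$$
Lemma 3 applies with $\xi=2^{-4z(1+1/a)}$. We first construct an exact interpolation formula for $O_W$.

Let $\mathcal F$ be the family of all subsets of the sets $U(\mathbf A)$ with $|\mathbf A|\le W$. For a set $V$ of cells, let $\theta_V$ agree with $\theta$ on $V$ and vanish elsewhere. For a function $F$ of the angles, define
$$
\partial_UF(\theta)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}F(\theta_V).
$$
Suppose that $F$ depends only on the angles in some $U_0\in\mathcal F$. If $U$ contains a cell outside $U_0$, the terms of $\partial_UF$ cancel in pairs. Since $\mathcal F$ contains every subset of $U_0$, inclusion–exclusion gives
$$
\sum_{U\in\mathcal F}\partial_UF(\theta)=\sum_{U\subseteq U_0}\partial_UF(\theta)=F(\theta).
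$$
By Lemma 3(i), this applies to each term of $O_W$. Therefore
$$
O_W(\theta)=\sum_{U\in\mathcal F}\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}\,O_W(\theta_V). \tag{B1}
$$
There are at most $2\cdot2^{zW}$ histories of size at most $W$, and each has $|U(\mathbf A)|\le zW$. Hence (B1) has at most $2\cdot2^{3zW}$ terms.

Choose an even $L=O(\sqrt\kappa)$, at least $4$, with $\sec(\pi/L)^\kappa\le2$. Each angle occurs in one rotation, so $O_W$ is affine in the cosine and sine of each angle separately. Apply Lemma 4 to every angle in $V$. This writes $O_W(\theta_V)$ as a combination of values at grid vectors supported on $V$, with total absolute weight at most $2^{|V|}\le2^{zW}$.

Let $\Theta_\varepsilon$ consist of all vectors with entries in $\{2\pi j/L:0\le j<L\}$ that are supported on some $U(\mathbf A)$ with $|\mathbf A|\le W$. We have shown that
$$
O_W(\theta)=\sum_{\varphi\in\Theta_\varepsilon}c_\varphi(\theta)\,O_W(\varphi),\qquad\sum_\varphi|c_\varphi(\theta)|\le\Gamma:=2\cdot2^{4zW}. \tag{B2}
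$$
The construction did not use the fixed channels.

Now replace $O_W$ by $O$ on both sides of (B2). By Lemma 3(iii), the error is at most
$$
(1+\Gamma)\,C_0\xi^W\le3C_0\,2^{-4zW/a}\le\varepsilon .
$$
Also $\Gamma\le2^{4z+1}(3C_0/\varepsilon)^a$, and $C_0^a\le2^{(z+1)(9z+1)}$ because $a\le1$. This proves (2) with a constant depending only on $d$.

Finally, each list member has at most $\kappa zW$ nonzero angles, and
$$
|\Theta_\varepsilon|\le2\cdot2^{zW}L^{\kappa zW}.
$$
Since $W=O(\ln(2/\varepsilon))$, these are the stated bounds. The encoding in Lemma 3(ii) enumerates the list in time $2^{O(W)}$ and inspects only the cells in the sets $U(\mathbf A)$. ∎

*Proof of Theorem 2.* Apply (2), with $\varepsilon=\gamma/2$, to each member of the vote (1). This gives coefficients $c_\varphi$ with
$$
y\sum_\varphi c_\varphi f_\varphi(x)\ge\gamma/2\ \text{ almost surely},\qquad\sum_\varphi|c_\varphi|\le C_d(\gamma/2)^{-a}.
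$$
After normalization, the list separates $\mathcal D$ with margin $g$. Lemma 5 with $J\le(4/\gamma)^c$ yields (4). The costs follow from Algorithm 1. ∎

## Appendix C: Proof of Theorem 3

By the sparsification lemma [22], the randomized ETH excludes algorithms of running time $2^{o(\nu)}$ for 3-SAT with $\nu$ variables and $O(\nu)$ clauses. Given such a formula, let $t=\lceil(\nu+1)^{1/d}\rceil$ and $\Lambda=\{0,\dots,t-1\}^d$. Assign the variables to distinct sites other than the origin.

*The circuit.* The first layer applies a trainable $Y$ rotation at each variable site. The remaining layers bring a uniformly random site to the origin.

To do this on a line, take $s=t-1,\dots,1$ in order and swap positions $s-1$ and $s$ with probability $(t-s)/(t-s+1)$. By induction, position $s-1$ then holds each of the original qubits $s-1,\dots,t-1$ with equal probability. Apply this procedure in the $d$ coordinate directions in turn. All gates are unital, and the depth is $\Delta=d(t-1)+1$.

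Each layer damps a weight-one Pauli operator by $1-p$. Hence, with $\theta_i=0$ at sites without a variable,
$$
f_\theta=\lambda\sum_{i\in\Lambda}\big(\cos\theta_i\,\langle Z_i\rangle-\sin\theta_i\,\langle X_i\rangle\big),\qquad\lambda=(1-p)^\Delta t^{-d}. \tag{C1}
$$

*The data.* For each variable $i$, take the two expressions
$$
\tfrac45\pm\sin\theta_i .
$$
For each clause with variables $i_1,i_2,i_3$ and literal signs $\sigma_1,\sigma_2,\sigma_3$, take
$$
\tfrac12+\tfrac13\sum_{j=1}^3\sigma_j\cos\theta_{i_j}.
$$
By (C1), each expression equals $f_\theta/\lambda$ on a suitable mixed product state. The origin supplies the constant term, and the other Bloch vectors supply the remaining coefficients. Label this state $+1$. Also include the state with all Bloch vectors reversed, labeled $-1$. Correct classification means that all the expressions are positive.

*Correctness.* If the formula is satisfiable, set $\theta_i=0$ for true variables and $\theta_i=\pi$ for false ones. Every expression is then at least $1/6$. The promise holds with $\gamma=\lambda/6$, and $\log^d(1/\gamma)=\Theta(\nu)$.

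Conversely, suppose that all the expressions are positive. Then $|\sin\theta_i|<4/5$, so $|\cos\theta_i|>3/5$. Declare variable $i$ true when $\cos\theta_i>0$. The expression of a violated clause would be less than $1/2-3/5<0$. Hence the assignment satisfies the formula.

An algorithm as in the theorem, stopped at its time bound and followed by a check of this assignment, would decide satisfiability in time $2^{o(\nu)}$. Access to the circuit does not help, since its shots can be simulated from (C1). ∎

## Appendix D: Proof of Theorem 4

Use Lemma 3 with the constants of Appendix B for $a=1$. Choose $W=O(\ln(2/\varepsilon))$ so that $\|O-O_W\|\le\varepsilon$, and put $w=1+\tau z\ell^dW$.

*The list.* A *Clifford path* is a sequence of Pauli strings starting at $Z_0$, in which consecutive strings are related by a layer of Clifford gates of range $r$. Its weight is the total number of nonidentity entries in all its strings. Let $\mathcal L$ be the set of endpoints of paths of weight at most $w$.

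Only gates meeting the current string matter, and there are boundedly many choices of such a gate per nonidentity entry. Hence $|\mathcal L|\le2^{O(w)}$, and one path for each endpoint can be found in time $2^{O(w)}$. The corresponding circuit has at most $w$ nontrivial gates. With depolarizing rate $q$, its observable is $\lambda_PP$, where $P$ is the endpoint and $\lambda_P\ge(1-q)^w$.

*Every nonidentity string in $O_W$ belongs to $\mathcal L$.* Suppose that $P\ne I$ occurs in $O_{\mathbf A}$ with $|\mathbf A|\le W$. Expand each layer in the Pauli basis, counting layers backward from the readout. Some sequence
$$
Z_0=P_0,\ P_1,\ \dots,\ P_\Delta=P
$$
contributes a nonzero coefficient. The strings produced in slab $j$ are supported in $B_{A_{j-1}^+}$, so the sequence has total weight at most $w$. Moreover, if $P_t$ is nontrivial on a gate of layer $t$, then so is $P_{t-1}$, because the adjoint of the gate fixes the identity.

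We prune this sequence. Put $P'_\Delta=P$. For $t=\Delta,\dots,1$, obtain $P'_{t-1}$ from $P_{t-1}$ by erasing its entries on every gate of layer $t$ on which $P'_t$ is trivial. On each gate, $P'_{t-1}$ and $P'_t$ are now both trivial or both nontrivial. In particular $P'_0\ne I$, so $P'_0=Z_0$.

The Clifford group acts transitively on nonidentity Pauli strings. The pruned sequence is therefore a Clifford path of weight at most $w$, and $P\in\mathcal L$.

*The coefficients.* Each Pauli coefficient of $O_W$ has modulus at most $\|O_W\|\le2$. Thus $O_W$ is a combination of $I$ and the observables $\lambda_PP$ with total absolute weight at most
$$
2(|\mathcal L|+1)(1-q)^{-w}=(2/\varepsilon)^{O(1)}.
$$
This proves (i) and (ii). Taking $\varepsilon=\gamma/2$ and adding the constant classifier gives a list that separates $\mathcal D$ with margin $1/\mathrm{poly}(2/\gamma)$. Lemma 5 completes the proof. ∎

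*Noiseless circuits.* Let the label be stored in one qubit at distance $t$ from the origin, with the rest of the input fixed. A chain of noiseless swaps classifies these data with margin one.

For a circuit with fixed depolarizing rate $q>0$, a term $O_{\mathbf A}$ can act on that qubit only if $|\mathbf A|=\Omega(t)$, since a history advances by at most one block per slab. By Lemmas 1 and 3, the outputs for the two labels differ by $2^{-\Omega(t)}$. Any ensemble of such classifiers therefore needs $2^{\Omega(t)}$ shots.

## Appendix E: Proof of Lemma 1

The diamond norm of a Hermiticity-preserving map is attained on a state. We may therefore consider input states on the lattice together with a reference system.

*(i)* The entropy estimate follows Lemmas 3.1 and 3.2 of [12]. We include it because we need entangled inputs and unital channels.

For a set $C$ of qubits, let $\mathcal P_C$ depolarize $C$ completely, and let $Y$ denote everything outside $C$. In terms of relative and conditional entropies, measured in bits, define
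$$
\Phi_C(\rho)=D(\rho\,\|\,\mathcal P_C\rho)=|C|-S(C|Y)_\rho .
$$
This quantity is at most $2|C|$, and by subadditivity it is nondecreasing in $C$. A unital channel on $C$ cannot increase it, by data processing.

Depolarizing $C$ at rate $p$ amounts to keeping a random subset $V\subseteq C$, which contains each qubit with probability $1-p$, and replacing the rest by maximally mixed qubits. Order the qubits of $C$. Convexity, the chain rule and strong subadditivity bound the new value of $\Phi_C$ by
$$
\mathbb E\big[\,|V|-S(V|Y)\,\big]\le\mathbb E\sum_{i\in V}\big[1-S(i\,|\,C_{<i}Y)\big]=(1-p)\,\Phi_C(\rho).
$$

Put $C_\tau=B_{v^+}$, and let $C_{t-1}$ be the union of the supports of the gates in layer $t$ that meet $C_t$. Layer $t$ of $\mathcal G_v$ applies a unital channel to $C_{t-1}$ and then depolarizes this set. The successive states thus satisfy
$$
\Phi_{C_t}(\rho_t)\le\Phi_{C_{t-1}}(\rho_t)\le(1-p)\,\Phi_{C_{t-1}}(\rho_{t-1}).
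$$
The whole light cone contains at most $(5\ell)^d$ qubits. Iterating and applying Pinsker's inequality gives
$$
\|(\mathrm{id}-\mathcal P_{C_\tau})\,\mathcal G_v\|_\diamond\le2(5\ell)^{d/2}(1-p)^{\tau/2}.
$$

An observable supported outside $C_\tau$ cannot reach $B_v$ in $\tau$ layers, so $\mathcal P_{C_\tau}\mathcal G_v\mathcal Q_v=0$. Therefore
$$
\mathcal G_v\mathcal Q_v=(\mathrm{id}-\mathcal P_{C_\tau})\,\mathcal G_v\mathcal Q_v,
$$
and $\|\mathcal Q_v\|_\diamond\le2$ gives the claim.

*(ii)* Depolarize the qubits of $B_v$ one at a time. This writes $\mathcal Q_v\rho$ as a sum of at most $\ell^d$ operators $X$, each with $\|X\|_1\le2$ and $\mathrm{Tr}_iX=0$ for some site $i$.

Consider the next gate containing $i$, and let $G$ be its support. After the channel that precedes the noise, the resulting operator $X'$ satisfies $\mathrm{Tr}_GX'=0$. If $\mathcal R$ is the constant channel close to $\mathcal N$, it follows that
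$$
\mathcal N^{\otimes G}X'=(\mathcal N^{\otimes G}-\mathcal R^{\otimes G})X'.
$$
The difference telescopes into at most $u$ terms, each containing a factor $\mathcal N-\mathcal R$ at one site. Each term has norm at most $\zeta\|X\|_1$ and zero partial trace at that site. The other gates of the layer preserve both properties.

All gates encountered in this way lie in the forward light cone of $B_v$, and hence belong to $\mathcal G_v$. After $\tau$ layers, the total norm is at most $2\ell^d(u\zeta)^\tau$. ∎
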